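# Horizon-free Future-imposed Conditions for Minimax-MDPs in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a minimax-MDP, a decision-maker adjusts an inventory level while an adversary refines the predictions. Chen, Chen and Zhou (2025) characterized feasibility for a scalar level by conditions that compare two scenarios at a time, and asked for a theory in higher dimensions. We prove a multistage Helly theorem that provides one. Suppose that $d$ items share a capacity and must reach a convex target by a deadline. If every $N(d,\epsilon)$ scenarios can be served together, then one policy serves all scenarios with $1+\epsilon$ times the capacity. The number $N$ does not depend on the horizon, the capacities, the targets or the prediction structure. Boundedly many prediction sequences therefore determine the optimal competitive ratio of multi-item ordering up to a factor $1+\epsilon$. When capacities and constraints depend on the environment in every period, we show that the best possible factor is exactly $\sqrt d$ for Euclidean capacities and exactly $d$ over all norms.

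## 1. Introduction

Many operational decisions are made gradually while a forecast improves. A platform hires workers for a peak day, or a manufacturer divides each quarter's budget among several inputs. Acting early risks a mismatch, and acting late wastes capacity. Feng et al. (2025) modeled this trade-off with prediction intervals that shrink under adversarial control. Chen, Chen and Zhou (2025), henceforth CCZ, placed such problems in the *minimax-MDP* framework.

Both papers succeed because few of the adversary's options matter. Feng et al. restrict the adversary to single-switching sequences. CCZ prove that a one-dimensional minimax-MDP is feasible unless two scenarios with a common past impose conflicting bounds on the inventory. Their argument uses the order of the real line, and they leave open the multi-dimensional case needed for multi-item inventory control.

In this paper, we ask how many scenarios matter in dimension $d$. Helly's theorem, applied period by period, gives a bound exponential in the horizon $T$. We will see that no horizon-free bound is exact, even for $d=2$. Our main result is that any fixed fraction of spare capacity removes the dependence on the horizon, while every target is still met exactly.

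### 1.1. Our Contributions

**Higher-order future-imposed conditions.** We iterate the CCZ bounds to obtain a necessary condition of each order $k$. It holds whenever every $(d+1)^k$ scenarios can be served together.

**The main theorem.** Consider *deadline* instances, in which capacities are known in advance and only the final inventory is constrained. All three applications in CCZ are of this kind. If the action sets are multiples of one convex set, then order $O(d/\epsilon^2+d^2/\epsilon)$ is sufficient up to an $\epsilon$ enlargement of the action sets (Theorem 1). The policy keeps its position inside a moving simplex of partial strategies. It renews them cheaply until it discovers a new direction in which the constraints leave room, and this can happen at most $d$ times.

**Application to multi-item ordering and allocation.** For irreversible orders, concave payoffs and arbitrary predictions, the optimal competitive ratio is within a factor $1+\epsilon$ of its value against the worst $N(d,\epsilon)$ prediction sequences (Proposition 1).

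**The remaining models.** For the general model with capacities measured in a norm, we determine the exact factor (Theorem 3). For deadline instances with arbitrary convex action sets, we prove a horizon-free factor (Theorem 2). With neither a deadline nor a common shape, no such factor exists.

*Table 1. Capacity factor that can be guaranteed by checking a horizon-free number of scenarios, for $d\ge2$.*

| | Action sets of one shape | Arbitrary convex action sets |
|---|---|---|
| Deadline instances | $1+\epsilon$ | at most $2^{O(d)}$, at least $2$ |
| General instances | $\sqrt d+\epsilon$ (Euclidean) and $d+\epsilon$ (any norm), both sharp | none |

## 2. Related Works

**Decisions with refining predictions.** CCZ is the closest work. Their multi-phase model has a vector state but moves one coordinate per phase, and its reductions grow with the horizon. Feng et al. (2025) solve multi-station staffing exactly for interval predictions and imbalance costs. Gupta, Nagarajan and Vazirani (2013) study covering problems with nested prediction sets.

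**Scenario bounds.** A static convex program is determined by a number of constraints that depends only on its dimension, which underlies the scenario approach of Calafiore and Campi (2005). Maggioni et al. (2016) give sample bounds for multistage robust problems. Those bounds depend on the number of stages and allow a small probability of violation.

**Lipschitz selection.** Fefferman and Shvartsman (2018) proved that a convex-valued map into $\mathbb R^d$ has a $\Lambda(d)$-Lipschitz selection if every $2^d$ points admit a 1-Lipschitz one. This already gives some finite factor in the first column of Table 1 for symmetric action sets. They leave $\Lambda(d)$ unspecified, and Shvartsman (2023) obtained the value 3 in the plane with the maximum norm. Theorem 3 uses their result as a tool and finds the exact constant on trees when more points may be checked. Theorems 1 and 2 do not use it.

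The nested sets of Section 4.1, and the use of Helly's theorem to make them nonempty, come from that literature. Our iteration is a one-sided form of the balanced refinement of Shvartsman (2021), and it resembles Chentsov's programmed iterations in differential games. Selecting a local length scale and patching local solutions, as in Section EC.2, goes back to Whitney. The induction on the number of long directions has a counterpart in the labels and bases of Fefferman and Shvartsman, where constant factors are lost at every step.

## 3. The Minimax-MDP Framework in Dimension $d$

**Definition 1.** A *$d$-dimensional minimax-MDP* consists of:

1. a horizon $T$, environment state sets $S_0,\dots,S_T$, and an initial state $s_0$;
2. nonempty transition sets $F_t(s)\subseteq S_{t+1}$;
3. nonempty compact convex action sets $A_t(s)\subseteq\mathbb R^d$;
4. closed convex inventory constraints $C_t(s)\subseteq\mathbb R^d$, with $C_0=\mathbb R^d$.

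The inventory starts at $x_0=0$. In period $t$, the adversary reveals $s_t\in F_{t-1}(s_{t-1})$. The decision-maker then chooses $a_t\in A_t(s_t)$, and $x_t=x_{t-1}+a_t$ must lie in $C_t(s_t)$.

A period with $A_t=\{0\}$ only reveals information. Splitting each period in two shows that the case $d=1$ contains the CCZ model. A *deadline instance* is one in which $A_t$ does not depend on $s_t$, and $C_t=\mathbb R^d$ for $t<T$. We then call $C_T(s_T)$ the *target*.

A *scenario* is a compatible sequence $(s_0,\dots,s_T)$. A policy chooses actions as a function of the history, and it is *feasible* if it meets all constraints in all scenarios. The positions from which a history can be completed depend only on its time and last state. A feasible policy can therefore always be taken to have the form $a_t=\pi_t(s_t,x_{t-1})$.

An instance is *$N$-feasible* if, for every set of at most $N$ scenarios, some policy meets all constraints in those scenarios. Our question is the following.

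> *Is there an $N$, independent of the horizon, such that $N$-feasibility implies feasibility with little extra capacity?*

## 4. Solving Deadline Minimax-MDPs

### 4.1. Additional Notations

Histories form a tree with root $o$. We write $u\preceq v$ if $v$ extends $u$, and $C(u)$ for the constraint at $u$. Let $A_{u\to v}$ be the Minkowski sum of the action sets along the path from $u$ to $v$, with $A_{u\to u}=\{0\}$.

**Definition 2.** A *tower of height $k$* is a family of closed convex sets $K_0(u)\supseteq\dots\supseteq K_k(u)$ such that
$$K_{r+1}(u)\subseteq K_r(v)-A_{u\to v}\qquad\text{for all }u\preceq v\text{ and }r<k. \tag{1}$$
A point of $K_r(u)$ is a *particle of grade $r$* at $u$.

A particle can thus follow the environment to any later history, however distant, at the cost of one grade.

**Observation 1.**

(a) *Localization.* For any $z$ and $u$, the compact sets $K_i(v)\cap(z+A_{u\to v})$ form a tower on the subtree below $u$. If $z\in K_{r+1}(u)$, they are nonempty for $i\le r$.

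(b) *Subdivision.* An edge into $v$ with action set $A$ may be split into edges with action sets $\alpha A$ and $(1-\alpha)A$. Giving the new node the sets $K_r(v)-(1-\alpha)A$ preserves (1).

(c) *Compactness.* Policies with actions in prescribed compact sets form a compact space, and each scenario imposes a closed condition. It therefore suffices to construct policies on finite subtrees. We may also enlarge action sets or constraints by a ball of radius $\delta$ and then let $\delta\to0$.

### 4.2. Higher-order Future-imposed Conditions

**Definition 3.** Let $X_0(u)=C(u)$ and
$$X_{r+1}(u)=\bigcap_{v\succeq u}\big(X_r(v)-A_{u\to v}\big).$$
The *future-imposed condition of order $k$* is $0\in X_k(o)$.

The sets $X_r$ form a tower. For $d=1$, $X_1(u)$ is the interval cut out by the CCZ bounds, and their theorem shows that order 2 is sufficient.

**Lemma 1.** *A $(d+1)^k$-feasible instance satisfies the condition of order $k$. In particular, the condition of every order is necessary for feasibility.*

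*Proof.* For a nonempty finite set $\Omega$ of scenarios through $u$, let $Y_\Omega(u)$ be the closed convex set of positions in $C(u)$ from which some policy serves $\Omega$. Let $G_r(u)$ be the intersection of the $Y_\Omega(u)$ over $|\Omega|\le(d+1)^r$. We show by induction that $G_r(u)\subseteq X_r(u)$. This is clear for $r=0$.

Let $z\in G_{r+1}(u)$ and $v\succeq u$. Consider the compact convex sets $(z+A_{u\to v})\cap Y_\Omega(v)$ with $|\Omega|\le(d+1)^r$. Any $d+1$ of them intersect, because one policy from $z$ serves the union of their scenario sets. By Helly's theorem, $z+A_{u\to v}$ meets $G_r(v)\subseteq X_r(v)$. Hence $z\in X_{r+1}(u)$. ∎

### 4.3. The Moving Simplex Lemma

A particle survives only boundedly many steps. The next lemma combines particles into a trajectory that survives any number of steps, using corrections that are small relative to the remaining capacity.

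For $0<\eta\le\sigma\le\frac12$, set
$$\mu_m=8^{-m}\eta,\qquad \tau=\mu_d/32,\qquad n_1=\lceil16/\eta\rceil,\qquad n_2=\lceil\sigma^{-1}\ln(1/\tau)\rceil,$$
and let $k_*(d,\sigma,\eta)=(d+1)(n_1+n_2+1)$.

**Lemma 2 (Moving simplex).** *Consider a finite tree with all leaves at depth $J$, and with action set $\mathbf A_j\ni0$ on every edge into depth $j$. Let $\|\cdot\|_0,\dots,\|\cdot\|_{J-1}$ be norms on $\mathbb R^d$ such that*
$$\|x\|_j\le(1-\sigma)\|x\|_{j+1},\qquad \|a\|_j\le1\quad\text{for }a\in\mathbf A_{j+1}+\dots+\mathbf A_J. \tag{2}$$
*For each node $u$ of depth $j<J$, let $\mathcal S(u)$ be a convex set of maps from the children of $u$ to $\mathbf A_{j+1}$. Let $K$ be a tower of height $k=k_*(d,\sigma,\eta)$ with the following property:*

(S) *For each $z\in K_{r+1}(u)$, some $\Delta\in\mathcal S(u)$ satisfies $z+\Delta(v)\in K_r(v)$ for all children $v$.*

*Then for every $p(o)\in K_k(o)$ there are maps $\Delta_u\in\mathcal S(u)$ and corrections $c(u)$ with $\|c(u)\|_j\le\eta$, such that the recursion*
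$$p(v)=p(u)+c(u)+\Delta_u(v)$$
*gives $p(v)\in K_0(v)$ at every leaf.*

*Proof.* By (S), a particle can be *advanced* to all children at the cost of one grade. Since $\mathcal S(u)$ is convex, advancing several particles moves any fixed convex combination of them by an element of $\mathcal S(u)$. We will keep $p$ equal to a convex combination of particles, which gives the conclusion whenever a leaf is reached.

*Barycentric coordinates.* Let $H_m=\{\xi\in\mathbb R^{m+1}:\sum_i\xi_i=1\}$. Write $e_0,\dots,e_m$ for the unit vectors and $|\cdot|_1$ for the $\ell_1$ norm. Let $\beta:\mathbb R^d\to H_m$ be affine, and suppose that $|\beta(y_i)-e_i|_1\le\kappa\le\frac12$ for $i=0,\dots,m$. The matrix $M$ with columns $\beta(y_i)$ has unit column sums. In the $\ell_1$ operator norm, the Neumann series gives
$$\|M^{-1}\|\le2,\qquad\|M^{-1}-I\|\le2\kappa. \tag{3}$$
So the $y_i$ are affinely independent, and $M^{-1}\beta$ maps $\mathbb R^d$ to $H_m$ and gives the barycentric coordinates on their affine hull.

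*Frames.* A *frame of rank $m$ and grade $L$* at a node $u$ of depth $j$ consists of points $z_0,\dots,z_m\in K_L(u)$ and an affine map $\beta:\mathbb R^d\to H_m$ such that:

- $p(u)=\sum_i\lambda_iz_i$, where $\sum_i\lambda_i=1$ and every $\lambda_i\ge\mu_m$;
- $\beta(z_i)=e_i$, and $\beta$ is $\tau$-Lipschitz from $\|\cdot\|_j$ to $|\cdot|_1$.

The root has a frame of rank 0 and grade $k$. We show how to continue from any frame until each branch reaches either a leaf or a frame of rank $m+1$ and grade $L-n_1-n_2-1$. Since the rank cannot exceed $d$, this proves the lemma.

*The invariant.* Start from a frame $(z_i^0,\lambda,\beta)$ at a node $u_0$ of depth $j_0$. For $v\succeq u_0$, define
$$Z_i(v)=K_{L-n_1-1}(v)\cap(z_i^0+A_{u_0\to v}).$$
By (1), this set contains a particle of grade $L-1$. By (2), each of its points $z$ satisfies $|\beta(z)-e_i|_1\le\tau$.

On arrival at $v$ we hold, for each $i$, a queue of $n_1$ particles in $Z_i(v)$ with grades $L-n_1-1,\dots,L-2$. Their mean is denoted by $z_i$, and $p=p(v)$ lies in the convex hull of $z_0,\dots,z_m$. At $u_0$, all particles in queue $i$ equal $z_i^0$.

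By (2), $\|p-p(u_0)\|_{j_0}\le1+\eta/\sigma\le2$, so $|\beta(p)-\lambda|_1\le2\tau$. Together with (3), this yields:

(∗) If $|\beta(y_i)-e_i|_1\le2\tau$ for all $i$ and $p$ lies in the affine hull of the $y_i$, then its barycentric coordinates are within $8\tau$ of $\lambda$. In particular, they are all at least $\mu_m/2$.

Let $j$ be the depth of $v$ and let $E$ be the affine hull of $z_0,\dots,z_m$. Distances below are measured in $\|\cdot\|_j$, which dominates $\|\cdot\|_{j_0}$.

*Case 1: every point of every $Z_i(v)$ is within distance 8 of $E$.* In each queue, replace the particle of lowest grade by a point of $Z_i(v)$ of grade $L-1$. The new mean $z_i^*$ is within $16/n_1\le\eta$ of $E$. Write $z_i^*=y_i+w_i$, with $y_i\in E$ and $\|w_i\|_j\le\eta$.

Then $|\beta(y_i)-e_i|_1\le2\tau$, so the $y_i$ span $E$. By (∗), $p$ is a convex combination $\sum_i\lambda_i^*y_i$. Set $c(v)=\sum_i\lambda_i^*w_i$, so that $\|c(v)\|_j\le\eta$ and $p+c(v)=\sum_i\lambda_i^*z_i^*$. Advancing all particles restores the invariant at the children of $v$.

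*Case 2: some $q\in Z_i(v)$ is farther than 8 from $E$.* Let $z_{m+1}$ be the point of the segment $[p,q]$ at distance exactly 8 from $E$. All of $z_0,\dots,z_{m+1}$ have grade $L-n_1-1$. Write $z_{m+1}=y+w$, with $y\in E$ and $\|w\|_j=8$.

Let $\tilde\beta=M^{-1}\beta$ be the coordinate map for $z_0,\dots,z_m$. It is $2\tau$-Lipschitz. Also, $\tilde\beta(p)$ is a probability vector and $|\tilde\beta(q)-e_i|_1\le4\tau$. Hence
$$|\tilde\beta(z_{m+1})|_1\le1+4\tau,\qquad|\tilde\beta(y)|_1\le1+20\tau\le2.$$
Set $c(v)=\mu_{m+1}w$, which has norm $\mu_m\le\eta$. Then
$$p+c(v)=\sum_{l=0}^m\big(\tilde\beta_l(p)-\mu_{m+1}\tilde\beta_l(y)\big)z_l+\mu_{m+1}z_{m+1}.$$
These weights sum to 1. They are all at least $\mu_{m+1}$, by (∗) and because $\mu_m/2-2\mu_{m+1}\ge\mu_{m+1}$.

By the Hahn–Banach theorem, there is a $\frac18$-Lipschitz affine function $\varphi$ that vanishes on $E$ and equals 1 at $z_{m+1}$. The map
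$$\beta'(x)=\big(\tilde\beta(x)-\varphi(x)\tilde\beta(z_{m+1}),\ \varphi(x)\big)\in H_{m+1}$$
sends $z_l$ to $e_l$ for $l\le m+1$. Its Lipschitz constant is at most $2\tau+\frac38\le\frac12$.

Advance $z_0,\dots,z_{m+1}$ for $n_2$ steps, with fixed weights and no further corrections. By (2), each moves at most 1 in $\|\cdot\|_j$, so its image under $\beta'$ moves at most $\frac12$. By (3), the advanced points have a coordinate map that is 1-Lipschitz for $\|\cdot\|_j$. It is therefore $\tau$-Lipschitz for $\|\cdot\|_{j+n_2}$, because $(1-\sigma)^{n_2}\le\tau$. This is the required frame of rank $m+1$. ∎

### 4.4. The Main Theorem

**Theorem 1 (Horizon-free conditions).** *For every $d$ and $\epsilon\in(0,1]$, there is a $k=O(d/\epsilon^2+d^2/\epsilon)$ with the following property. Consider a deadline instance with $A_t=V_tA$, where $V_t\ge0$ and $A$ is compact and convex. If the condition of order $k$ holds, and in particular if the instance is $(d+1)^k$-feasible, then some policy with*
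$$a_t\in V_t\big(A+\epsilon(A-A)\big)$$
*reaches the target in every scenario.*

*Proof.* We prove the statement for any tower $K$ with $0\in K_k(o)$, taking $K_0$ at the leaves as the targets. Subtracting a deterministic drift, we may assume that $0\in A$. Intersecting the tower with the span of $A$, we may assume that $D=A-A$ is the unit ball of a norm. The claim is immediate if no movement is possible.

Let $\sigma=\epsilon/3$, $\eta=\sigma^2$ and $k=k_*(d,\sigma,\eta)$. Fix $J$ and put
$$W=\frac{\sum_tV_t}{1-(1-\sigma)^J}.$$
Using Observation 1(b), cut the horizon into $J$ consecutive blocks with total capacities $U_j=\sigma(1-\sigma)^{j-1}W$.

Apply Lemma 2 to the histories at the block boundaries. Take $\mathbf A_j=U_jA$, let $\|\cdot\|_j$ have unit ball $(1-\sigma)^jWD$, and let $\mathcal S(u)$ consist of all maps into $\mathbf A_{j+1}$. Condition (2) holds, and (S) follows from (1).

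The increment of $p$ over block $j$ lies in $U_j(A+\sigma D)$ and is known at the end of that block. Execute it during block $j+1$, spread in proportion to the capacities. The resulting actions lie in
$$\frac{V_t}{1-\sigma}(A+\sigma D)\subseteq V_t\Big(A+\frac{2\sigma}{1-\sigma}D\Big)\subseteq V_t(A+\epsilon D).$$
Only the last increment is left unexecuted, and it tends to zero as $J\to\infty$. Observation 1(c) completes the proof. ∎

## 5. Application: Multi-item Ordering and Allocation with Predictions

### 5.1. Problem Formulation

On day $t$, the decision-maker sees a prediction and orders $a_t\in V_tA$. The set $A\subseteq\mathbb R_+^d$ is compact, convex and *down-closed*, meaning that $0\le a'\le a\in A$ implies $a'\in A$. For example, $A$ may describe several shared production resources, or one budget divided among $d$ sectors. Orders cannot be canceled.

Predictions follow an arbitrary transition rule, and a last period with zero capacity reveals a parameter $\theta$. The payoff $\mathcal R(x;\theta)$ is continuous and concave in the final inventory $x$, with $\mathcal R(0;\theta)\ge0$. Write $W_t=\sum_{i>t}V_i$, and assume that
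$$\mathrm{opt}(\theta)=\max_{x\in W_0A}\mathcal R(x;\theta)>0.$$

Let $\Phi^*$ be the optimal robust competitive ratio. Let $\Phi_N$ be the infimum, over all sets of at most $N$ scenarios, of the best ratio achievable against that set. Clearly $\Phi^*\le\Phi_N$.

### 5.2. Optimizing Robust Competitive Ratio

Theorem 1 may use small negative orders. The next lemma removes them.

**Lemma 3.** *Suppose that a policy has actions in $V_t(A+\epsilon'(A-A))$ and nonnegative final inventories. Then some policy with actions in $(1+2d\epsilon')V_tA$ has the same final inventories.*

*Proof.* Let $b$ be the vector of coordinatewise maxima of $A$. Then $A-A\subseteq[-b,b]$. Also $b\in dA$, because $b_ie_i\in A$ for each $i$.

Given the original trajectory $z_t$, put $y_t=z_t-\epsilon'W_tb$, and let $x_t$ be the coordinatewise positive part of $y_t$. Then $x_0=0$ and $x_T=z_T$. For some $a\in A$,
$$0\le y_t-y_{t-1}\le V_t(a+2\epsilon'b)\in(1+2d\epsilon')V_tA.$$
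Since $0\le x_t-x_{t-1}\le y_t-y_{t-1}$, the claim follows from down-closedness. ∎

**Proposition 1.** *There is a $k=O(d^3/\epsilon^2)$ such that, with $N=(d+1)^k$,*
$$\frac{\Phi_N}{1+\epsilon}\le\Phi^*\le\Phi_N .$$

*Proof.* For $\Phi\ge0$, take the targets $\{x\in W_0A:\mathcal R(x;\theta)\ge\Phi\,\mathrm{opt}(\theta)\}$. Suppose that the condition of order $k$ holds. Theorem 1 and Lemma 3, with $\epsilon'=\epsilon/(2d)$, give a policy that reaches the targets with orders in $(1+\epsilon)V_tA$.

Divide all orders by $1+\epsilon$. By concavity and $\mathcal R(0;\theta)\ge0$, the resulting policy has ratio at least $\Phi/(1+\epsilon)$. For $\Phi=\Phi_N$ the instance is $N$-feasible, so Lemma 1 supplies the condition. ∎

The largest $\Phi$ satisfying the condition of order $k$ thus lies between $\Phi^*$ and $(1+\epsilon)\Phi^*$. With at most $S$ states per period, polyhedral $A$ and piecewise-linear $\mathcal R$, it is the value of a linear program with $(ST)^{O(k)}$ vector variables. There is one variable for each chain of at most $k$ time-state pairs, each reachable from the previous one. The constraints are the capacities between consecutive pairs and the targets. For fixed $d$ and $\epsilon$, this program has polynomial size.

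Suppose now that $A$ and the unit ordering costs change over $P$ phases. Add the cumulative cost as a coordinate. Within a phase, the position moves in an affine space parametrized by that phase's orders. Theorem 1 and Lemma 3 apply to the localized tower there and consume $k$ grades. Proposition 1 therefore holds with $N=(d+2)^{Pk}$.

## 6. Changing Shapes and Environment-dependent Constraints

We now drop each assumption of Theorem 1 in turn. The proofs are in the Electronic Companion.

**Theorem 2 (Arbitrary action sets).** *There is a $k=(d+1)^{O(d)}$ such that every deadline instance satisfying the condition of order $k$ has a policy that reaches all targets with $a_t\in A_t+2\cdot6^d(A_t-A_t)$.*

The next theorem treats the direct analogue of the general CCZ model, with balls in place of intervals.

**Theorem 3 (General instances).** *For every $d$ and $\epsilon>0$, there is a $k$ with the following property. Let $A_t(s)=\bar a_t(s)+V_t(s)B$, where $B$ is the unit ball of a norm, and let the constraints $C_t(s)$ be arbitrary. If the condition of order $k$ holds, then the instance becomes feasible when every $V_t(s)$ is multiplied by $d+\epsilon$. For the Euclidean norm, the factor $\sqrt d+\epsilon$ suffices.*

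**Proposition 2 (Limits).** *Parts (a) to (d) hold for every $N$.*

(a) *In Theorem 3, $N$-feasibility guarantees no factor below $\sqrt d$ for the Euclidean norm, and no factor below $d$ for the $\ell_1$ norm.*

(b) *For $d\ge2$, some $N$-feasible deadline instance of one shape is infeasible.*

(c) *For planar deadline instances with symmetric action sets of changing shape, $N$-feasibility guarantees no factor below 2.*

(d) *For general planar instances with symmetric action sets of changing shape, $N$-feasibility guarantees no finite factor.*

(e) *For deadline instances of one shape, $(2^d-1)$-feasibility guarantees no finite factor.*

## 7. Conclusion and Future Directions

The two-scenario principle of CCZ has a counterpart in every dimension. For deadline problems of one shape, a bounded number of scenarios determines the required capacity to any relative accuracy. For the general model with a norm, it determines the capacity up to a factor of $d$, and no better in the worst case.

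Several quantitative questions remain. Proposition 2(e) shows that the number of scenarios must be exponential in $d$, but our exponent is larger. The order $k$ produced by the proof of Theorem 3 is very large, and we have not optimized it. We also do not know whether the factor in Theorem 2 can be made polynomial in $d$.

# Electronic Companion

## EC.1. Proof of Theorem 2

Subtracting a drift, assume that $0\in A_t$, and put $D_t=A_t-A_t\supseteq A_t$. Define $\gamma_0=0$, $k_0=1$, and
$$\gamma_m=6\gamma_{m-1}+8,\qquad k_m=(k_{m-1}+1)\,k_*(m,\tfrac12,\tfrac12).$$
Then $\gamma_d<2\cdot6^d$ and $k_d=(d+1)^{O(d)}$.

We prove the following by induction on $m$. Given a tower in $\mathbb R^m$ and a particle of grade $k_m$ at the root, some policy starting from it has actions in $\gamma_mD_t$ and ends in $K_0$ at every leaf. The case $m=0$ is trivial. For $m\ge1$, write $\gamma=\gamma_{m-1}$.

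*Blocks.* Enlarge $A_T$ by a small ball, so that $B_t=D_{t+1}+\dots+D_T$ has nonempty interior for $t<T$. Set $B_T=\{0\}$ and $t_0=0$. Let $t_{j+1}$ be the first time $t$ with $B_t\subseteq\frac12B_{t_j}$, and stop at $t_J=T$. Let $\|\cdot\|_j$ have unit ball $B_{t_j}$.

Let $\mathbf A_{j+1}$ and $\mathbf D_{j+1}$ be the sums of the $A_t$ and of the $D_t$ over $t_j<t\le t_{j+1}$. Then (2) holds with $\sigma=\frac12$. Comparing support functions in $B_{t_j}\subseteq\mathbf D_{j+1}+\frac12B_{t_j}$ gives
$$B_{t_j}\subseteq2\mathbf D_{j+1}. \tag{4}$$

For a history $u$ at time $t_j$, let $\mathcal S(u)$ consist of the $\mathbf A_{j+1}$-valued maps $\Delta$ with the following property. Some policy on the block, with actions in $(2\gamma+3)D_t$, has total displacement in $\Delta(v)+(2\gamma+2)B_{t_{j+1}}$ at each history $v$ ending the block. This set is convex.

*Property (S).* Let $z\in K_{r+k_{m-1}+1}(u)$, and put $t'=t_{j+1}-1$. By the choice of $t_{j+1}$, some $w\in B_{t'}$ has $\|w\|_j>\frac12$. Project the localized sets
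$$K_{r+1+i}(v)\cap(z+A_{u\to v}),\qquad 0\le i\le k_{m-1},$$
to the quotient $\mathbb R^m/\mathbb Rw$. They form a tower for the projected action sets.

Apply the induction hypothesis up to time $t'$, and lift each action to $\gamma D_t$. At each history $v'$ at time $t'$, the position is $q+\alpha w$ for some scalar $\alpha$ and some $q\in K_{r+1}(v')\cap(z+A_{u\to v'})$. Since $\|\alpha w\|_j\le\gamma+1$, we have $|\alpha|\le2\gamma+2$. Hence
$$\alpha w\in(2\gamma+2)\big(D_{t_{j+1}}+B_{t_{j+1}}\big).$$
In the last period of the block, cancel the $D_{t_{j+1}}$ part of this error and also move $q$ into $K_r(v)$ by (1). This action lies in $(2\gamma+3)D_{t_{j+1}}$. So (S) holds for the tower $K'_r=K_{r(k_{m-1}+1)}$ on the block boundaries.

*Assembly.* Apply Lemma 2 to $K'$ with $\eta=\sigma=\frac12$. In the block starting at $u$, play the policy associated with $\Delta_u$. Add open-loop actions that supply $c(u)$ and cancel the error left by the previous block. Their total lies in $(2\gamma+\frac52)B_{t_j}$, so by (4) they can be chosen in $(4\gamma+5)D_t$.

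Every action then lies in $(6\gamma+8)D_t$. The last block leaves no error, because $B_T=\{0\}$. ∎

## EC.2. Proof of Theorem 3

By John's theorem, some ellipsoid $\mathcal E$ satisfies $\mathcal E\subseteq B\subseteq\sqrt d\,\mathcal E$. It therefore suffices to treat the Euclidean norm $|\cdot|$.

Pass to a finite tree and subtract the accumulated drifts $\bar a_t(s_t)$. Regard each edge as a segment of length $V_t(s_t)+\delta$, and let $\rho$ be the resulting path metric. Extend the tower to interior points by Observation 1(b), and localize it at the origin. At the cost of one grade we obtain a *full tower*: a family of nonempty compact convex sets with
$$K_{i+1}(x)\subseteq K_i(y)+\rho(x,y)B\qquad\text{for }x\preceq y.$$
It has $K_0(o)=\{0\}$, so the theorem reduces to the next statement.

**Proposition EC.1.** *For all $m\ge0$ and $\epsilon>0$, there is a $k(m,\epsilon)$ such that every full tower of that height in $\mathbb R^m$ admits a $(\sqrt m+\epsilon)$-Lipschitz selection $f(x)\in K_0(x)$.*

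We use the following published result.

**Theorem (Fefferman and Shvartsman 2018, Theorem 1.1).** *Let $F$ assign a nonempty compact convex subset of $\mathbb R^m$ to each point of a metric space. If $F$ has a 1-Lipschitz selection on every set of at most $2^m$ points, then it has a $\Lambda(m)$-Lipschitz selection.*

It follows that a full tower of height $h=2^{m+1}$ has a $\Lambda(m)$-Lipschitz selection. Indeed, given $2^m$ points, add the root and all pairwise last common ancestors. This gives at most $h$ points, and moving a particle down through them defines a 1-Lipschitz selection.

*Proof of Proposition EC.1.* We use induction on $m$, the case $m=0$ being trivial. The plan is to follow a nearly 1-Lipschitz path in one direction and to solve a lower-dimensional problem in the orthogonal directions.

Fix $\kappa\in(0,1)$ and put
$$k=k(m-1,\kappa),\qquad L=\max\{k,h+1\},\qquad \Lambda'=\Lambda(m)+1000,$$
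$$\eta_0=\frac{\kappa}{8\Lambda'},\qquad\eta_{i+1}=\frac{\kappa\eta_i}{20},\qquad\sigma=\frac{\eta_k}3,\qquad n=\lceil20/\sigma^2\rceil.$$
Take a full tower of height $L+n+2$. We add a small ball to all its sets, which can be removed at the end by the Arzelà–Ascoli theorem.

*Step 1: a length scale.* Define
$$r(x)=\inf_y\{\operatorname{diam}K_L(y)+\rho(x,y)\}.$$
This function is 1-Lipschitz, bounded away from zero, and at most $\operatorname{diam}K_L(x)$. Choose $\hat x$ with $\operatorname{diam}K_L(\hat x)+\rho(x,\hat x)\le2r(x)$.

A particle of top grade at the last common ancestor $x\wedge y$ shows that $\operatorname{dist}(K_i(x),K_i(y))\le\rho(x,y)$ for $i\le L+n+1$. We can therefore choose $g(x)\in K_{L+n+1}(x)$ within $\rho(x,\hat x)$ of $K_L(\hat x)$. Then
$$K_L(\hat x)\subseteq g(x)+2r(x)B,\qquad|g(x)-g(y)|\le\rho(x,y)+4r(x)+4r(y). \tag{5}$$
The second bound follows from the first and from $\operatorname{dist}(K_L(\hat x),K_L(\hat y))\le\rho(\hat x,\hat y)$.

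For $0<\alpha\le\frac1{100}$, define *$\alpha$-anchors* recursively. The root is an anchor, and the successors of an anchor $x$ are the points $y\succeq x$ with $\rho(x,y)=\alpha r(x)$. The *cell* of $x$ consists of the points $y\succeq x$ for which $\vartheta(y)=\rho(x,y)/(\alpha r(x))$ is at most 1. Finitely many cells cover the tree. We write $x^-$ for the predecessor of $x$, with $o^-=o$.

*Step 2: two separated selections.* We construct $\Lambda'$-Lipschitz selections $a,b$ of $K_0$ with
$$|b-a|\ge r/4. \tag{6}$$
Use $\frac1{100}$-anchors. At an anchor $x$, the set $K_L(x)$ contains $g(x)$ and a point at distance $r(x)/2$ from it. Localize the tower at each of these two points. The cited theorem gives $\Lambda(m)$-Lipschitz selections $a_x,b_x$ below $x$, whose values at $y$ are within $\rho(x,y)$ of their starting points.

Put $\nu_x=b_x(x)-a_x(x)$. Working down from the root, swap $a_x$ and $b_x$ if necessary so that $\langle\nu_x,\nu_{x^-}\rangle\ge0$. On the cell of $x$, set $a=(1-\vartheta)a_{x^-}+\vartheta a_x$, and define $b$ in the same way. These functions are continuous across cells.

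By (5), $|a_x-a_{x^-}|$ and $|b_x-b_{x^-}|$ are at most $10r(x)$ on the cell, which gives the Lipschitz bound. Moreover, $b-a$ is within $0.05\,r(x)$ of $(1-\vartheta)\nu_{x^-}+\vartheta\nu_x$. The norm of this vector is at least $\min\{|\nu_x|,|\nu_{x^-}|\}/\sqrt2\ge0.34\,r(x)$. This proves (6).

*Step 3: an almost feasible path.* We construct a $(1+\kappa)$-Lipschitz map $p$ with
$$\operatorname{dist}(p(y),K_L(y))\le3\sigma r(y). \tag{7}$$
Use $\sigma$-anchors and a queue of $n$ particles, all initially equal to $g(o)$. On arrival at an anchor $x$, their grades are $L+1,\dots,L+n$. Let $\bar z(x)$ be their mean. Replace the particle of lowest grade by $g(x)$. Then move all particles to each successor, each by at most $\sigma r(x)$.

We claim that every particle $z$ at $x$ is within $20r(x)$ of $g(x)$. Suppose that it was created at $x'$. If $\rho(x',x)\le2r(x)$, then $r(x')\le3r(x)$ and $|z-g(x')|\le2r(x)$, so (5) gives the claim.

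Otherwise $x'\preceq x\wedge\hat x$. Let $x^\circ$ be the last anchor at or before $x\wedge\hat x$. Since $r(x\wedge\hat x)\le3r(x)$, we have $\rho(x^\circ,x\wedge\hat x)\le r(x)$. At $x^\circ$ the particle had grade at least $L+1$, so it was within $\rho(x^\circ,\hat x)$ of $K_L(\hat x)$. By (5),
$$|z-g(x)|\le\rho(x^\circ,x)+\rho(x^\circ,\hat x)+2r(x)\le6r(x).$$
This proves the claim.

Consequently $|\bar z(x)-\bar z(x^-)|\le(\sigma+20/n)\,r(x^-)\le(1+\sigma)\sigma r(x^-)$. On the cell of $x$, set $p=(1-\vartheta)\bar z(x^-)+\vartheta\bar z(x)$. Its slope is at most $(1+\sigma)/(1-\sigma)\le1+\kappa$. Since $\bar z(x)\in K_{L+1}(x)$, the left side of (7) is at most $|p(y)-\bar z(x)|+\rho(x,y)\le3\sigma r(y)$.

*Step 4: a tower in dimension $m-1$.* From here on, primes on functions denote derivatives along edges, away from the root. Let $e=(b-a)/|b-a|$. By (6), $|e'|\le8\Lambda'/r$ almost everywhere.

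Choose an $(m-1)\times m$ matrix $\Pi(o)$ with orthonormal rows orthogonal to $e(o)$. Extend it by the linear equation $\Pi'=-(\Pi e')e^\top$. Differentiation shows that $\Pi e=0$ and $\Pi\Pi^\top=I$ everywhere, and hence $\|\Pi'\|\le8\Lambda'/r$. Let $\psi(y)=\int_o^y\Pi p'$. For $i\le k$, define
$$Q_i(y)=K_i(y)\cap\big(p(y)+\eta_ir(y)B\big),\qquad R_i(y)=\psi(y)+\Pi(y)\big(Q_i(y)-p(y)\big).$$
These sets are nonempty by (7). We show that $R$ is a full tower for the metric $(1+4\kappa)\rho$. Let $q\in Q_{i+1}(x)$ and $y\succeq x$, and write $\ell=\rho(x,y)$.

*Case 1: $\ell\ge\eta_{i+1}r(x)/\kappa$.* Take any $\tilde q\in Q_{i+1}(y)$. The images of $q$ and $\tilde q$ differ by at most
$$(1+\kappa)\ell+\eta_{i+1}\big(2r(x)+\ell\big)\le(1+4\kappa)\ell.$$

*Case 2: $\ell<\eta_{i+1}r(x)/\kappa=\eta_ir(x)/20$.* Take $\tilde q\in K_i(y)$ with $|\tilde q-q|\le\ell$. Along the path from $x$ to $y$, both $q$ and $\tilde q$ stay within $\eta_{i+1}r(x)+3\ell\le\eta_ir$ of $p$. In particular, $\tilde q\in Q_i(y)$. The two images differ by
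$$\Pi(y)(\tilde q-q)+\int_x^y\Pi'\,(q-p),$$
whose norm is at most $(1+8\Lambda'\eta_0)\ell=(1+\kappa)\ell$.

*Step 5: lifting.* By induction, $R_0$ has a selection $w$ with Lipschitz constant $\Gamma=(1+4\kappa)(\sqrt{m-1}+\kappa)$. Put $\zeta=\kappa/\Lambda'=8\eta_0$ and
$$f_0=p+\Pi^\top(w-\psi),\qquad f=(1-\zeta)f_0+\zeta\,\frac{a+b}2.$$
At each point there is a $q\in Q_0$ with $w-\psi=\Pi(q-p)$. Since $\Pi^\top\Pi=I-ee^\top$, we have $f_0=q-\langle e,q-p\rangle e$. Therefore
$$f=(1-\zeta)q+\zeta\Big(\frac{a+b}2-\frac{1-\zeta}{\zeta}\langle e,q-p\rangle e\Big).$$
The shift along $e$ has length at most $\eta_0r/\zeta=r/8$. By (6), the point in parentheses lies on the segment $[a,b]$. Thus $f$ is a selection of $K_0$.

Finally,
$$f_0'=\langle e,p'\rangle e+\Pi^\top w'+(\Pi')^\top(w-\psi).$$
The first two terms are orthogonal, and the third has norm at most $\kappa$. Hence
$$|f'|\le\sqrt{(1+\kappa)^2+\Gamma^2}+2\kappa,$$
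which tends to $\sqrt m$ as $\kappa\to0$. ∎

## EC.3. Proof of Proposition 2

A *check after period $t$* is a scenario that leaves a common main path in period $t+1$, has zero capacity from then on, and imposes a terminal constraint. It therefore constrains $x_t$ on the main path. We append a last period with zero capacity so that $t=T$ is allowed. Superscripts on $x$ denote coordinates.

**(a)** Let $M>2N$ be an integer, let $T=M^d$, and give each main-path period capacity $V=(1-2N/M)^{-1}$. For $1\le i\le d$ and each time $nM^i\le T$, include a check requiring $x^i=M^i\,(n\bmod2)$.

A path that passes all checks has total variation at least $T$ in each coordinate. Some action then has $\ell_1$ norm at least $d$, and hence Euclidean norm at least $\sqrt d$.

Now take any $N$ checks. For each one with $n$ odd, raise coordinate $i$ from 0 to $M^i$ during the preceding $M^i$ periods. Lower it again during the next $M^i$ periods, if there are any. Pause this motion during the intervals used by smaller coordinates, which occupy at most $2NM^{i-1}$ periods. Only one coordinate moves at a time, at speed at most $V$. So the instance is $N$-feasible for both norms, and $V\to1$ as $M\to\infty$.

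**(b)** Take the $\ell_1$ instance from (a) with $V<d$, but let the main-path capacities continue in every scenario. Let $W_t$ be the capacity remaining after period $t$. Replace each check $x^i_t=c$ by two scenarios, with targets $\{x^i\ge c+W_t\}$ and $\{x^i\le c-W_t\}$. These impose exactly $x_t^i\ge c$ and $x_t^i\le c$. The resulting deadline instance is $N$-feasible and infeasible.

**(c)** Let $A_t=\operatorname{conv}\{\pm e_1/T,\pm M^{-t}e_2\}$. Period $t$ reveals a sign $b_t$. The target requires $x^1\ge1$ and $x^2=\sum_tb_tM^{-t}$.

Given $N$ scenarios, each path meets at most $N-1$ forks. In the first period and at each fork, move vertically by the sum of $b_iM^{-i}$ from the present period until just before the next fork, or until the end. In all other periods, move horizontally. This needs the factor $\max\{M/(M-1),T/(T-N)\}$, which tends to 1 as $M,T\to\infty$.

Suppose instead that a policy with actions in $\gamma A_t$, where $\gamma\le2$, serves all scenarios. Put $\xi=3/(M-1)$. Then $x_t^2$ must be within $\xi M^{-t}$ of $\sum_{i\le t}b_iM^{-i}$. In each period, one of the two signs therefore forces a vertical move of at least $(1-\xi)M^{-t}$. This leaves a horizontal move of at most $(\gamma-1+\xi)/T$. Hence $\gamma\ge2-\xi$.

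**(d)** Let $T=N+2$. On the main path, let $A_t=[-2T,2T]e_1$ for odd $t$ and $A_t=[-2T,2T]e_2$ for even $t$. The main path must end at $(2T,2T)$, and a check after every period requires $|x^1-x^2|\le1$.

A path that passes all checks moves by at most 2 per period, however the capacities are scaled. It therefore misses the target. Any $N$ scenarios leave some $t<T$ unchecked, and moving by $2T$ in periods $t$ and $t+1$ serves them all.

**(e)** The number $2^d$ is also the sharp one for Lipschitz selection (Fefferman and Shvartsman 2018). We give a construction for deadline instances with Euclidean balls.

For each $\gamma\ge1$, we build an instance with $2^d$ scenarios, compact targets, and no information in the first period. It is $(2^d-1)$-feasible. It remains infeasible when the first capacity is unlimited and all others are multiplied by $\gamma$. For $d=1$, use one period of capacity 1, followed by a period of zero capacity that reveals the target $\{1\}$ or $\{-1\}$.

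Given such an instance $G$ in $\mathbb R^{d-1}$ for the factor $2\gamma$, start with an uninformative period of capacity 1. Next reveal a sign $b$ in a period of zero capacity. Then run $G$ with its capacities multiplied by $2\delta$. If scenario $\omega$ of $G$ has target $C_\omega$, give $(b,\omega)$ the convex target
$$\big\{(\lambda\delta x,\ b(1-\lambda)):x\in C_\omega,\ 0\le\lambda\le2\big\}.$$
If a scenario with sign $b$ is omitted, move first to $(0,-b)$. Scenarios with sign $-b$ are then served with $\lambda=0$. The remaining ones with sign $b$ are served with $\lambda=2$, using a scaled policy for $G$.

Suppose that all scenarios can be served with factor $\gamma$. Let $y$ be the last coordinate after the first period, and choose $b$ with $\lambda_0=1-by\ge1$. Every scenario with this sign ends with $\lambda=\lambda_0+O(\delta)$. Dividing the first $d-1$ coordinates by $\lambda_0\delta$ gives a policy for $G$, with an unlimited first move and factor $2\gamma$ afterwards, that misses each target by $O(\delta)$. By compactness, this is impossible for small $\delta$. ∎
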